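# The Price of Many Arms in Dynamic Batch Learning for Sparse Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren and Zhou determined how the regret of dynamic batch learning in high-dimensional sparse linear contextual bandits depends on the horizon $T$, the sparsity $s_0$ and the number of batches $M$. We ask how it depends on the number of arms $K$. Suppose each arm's context has a bounded density in every direction and the arms are arbitrarily correlated. Their upper bound then grows like $K^2$, and general-purpose algorithms pay $K^{1/2}$. We show that, up to logarithmic factors, the minimax regret in high dimension is
$$K^{1/3}\sqrt{Ts_0}\,\Big(\frac{T}{s_0K^2}\Big)^{\frac1{2(2^M-1)}}$$
for every $M\ge2$ and $K\le\sqrt{T/s_0}$, and is $s_0^{1/3}T^{2/3}$ for larger $K$. Independence across arms lowers this cost but does not remove it: the fully online minimax regret becomes $\min\{K^{1/4}\sqrt{Ts_0},\,s_0^{1/3}T^{2/3}\}$. Both results extend to every anti-concentration exponent. One algorithm attains all these rates, using a static grid and no knowledge of the context distribution.

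## 1 Introduction

Personalized decisions are often made from a long menu. A marketer may choose among thousands of offers, and a clinical trial among many combinations of drugs and doses. Each option is described by a high-dimensional feature vector, few features matter, and outcomes arrive in a handful of batches.

Ren and Zhou (2020) model this as dynamic batch learning in sparse linear contextual bandits. They show that the optimal regret is of order $\sqrt{Ts_0}\,(T/s_0)^{1/(2(2^M-1))}$ and is attained by an exploration-free Lasso algorithm, LBGL. Their model allows any correlation among the $K$ contexts of a round, and they give sufficient conditions that involve only one arm's marginal law. A flexible example is that $v^\top x_{t,a}$ has a bounded density for every unit vector $v$.

Under this condition their upper bound carries a factor $K^2$, through their diversity constants. Their lower bound does not grow with $K$. Methods for general function classes ignore the density condition and give $\tilde O(\sqrt{KTs_0})$ (Simchi-Levi and Xu, 2022). Without sparsity, the rate $\tilde\Theta(\sqrt{dT})$ depends on $K$ only logarithmically. This leaves a basic question: *when each arm's context is smooth, what do many arms cost, and how much of that cost comes from their correlation?*

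### 1.1 Main Results

Let $\beta\in(0,1]$ be the anti-concentration exponent of the marginals, so that $\beta=1$ means bounded density. We find the factor multiplying $\sqrt{Ts_0}$ in the fully online regret, up to logarithms, until the regret saturates at $s_0^{1/3}T^{2/3}$.

| | General $\beta$ | Bounded density |
|---|---|---|
| Ren and Zhou (2020), upper bound | $K^{2/\beta}$ | $K^2$ |
| General-purpose upper bound | $K^{1/2}$ | $K^{1/2}$ |
| **Minimax, arbitrarily correlated arms** | $K^{1/(2+\beta)}$ | $K^{1/3}$ |
| **Minimax, independent arms** | $K^{1/(2+2\beta)}$ | $K^{1/4}$ |

Theorem 1 gives the lower bounds and Theorem 2 the upper bounds. For correlated arms they match for every $M\ge2$, with dynamic grids allowed. For independent arms they match once $M$ is of order $\log\log T$. Proposition 1 shows that LBGL really incurs the factor $K^2$, so a sharper analysis of it could not close the gap.

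### 1.2 Managerial Insights

Consider bounded densities and correlated arms. With four phases, the optimal regret is of order $K^{4/15}T^{8/15}s_0^{7/15}$ for $K\le\sqrt{T/s_0}$. A longer menu also reduces the value of further phases. Once $K\ge\sqrt{T/s_0}$, a pilot followed by a single rollout is as good as fully online learning. Below that threshold, the optimal rate is attained by randomizing among options that look nearly best.

### 1.3 Other Related Work

Batched bandits were studied by Perchet et al. (2016) and Gao et al. (2019), and their low-dimensional contextual version by Han et al. (2020) and Zhang et al. (2021). In high dimension, Li et al. (2021) and Chakraborty et al. (2023) use related marginal anti-concentration conditions. The bound in the latter is also at least quadratic in $K$. Other analyses of greedy policies use Gaussian perturbations, symmetry or further regularity of the contexts (Sivakumar et al., 2020; Oh et al., 2021; Kim and Oh, 2024). We know of no earlier lower bound that is polynomial in $K$ under a bounded-density condition.

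Several of our ingredients have precedents. Arms that are informative but costly drive the $T^{2/3}$ lower bound of Hao et al. (2020) for a fixed action set. Hiding a sparse signal by matching variances comes from the detection literature (Ingster et al., 2010). Our treatment of dynamic grids follows Gao et al. (2019). Our sampling rule is related to inverse gap weighting (Abe and Long, 1999), and the induction in Section 4.2.3 follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Qin and Zhang (2026) give a general framework for designs that combine low regret with coverage. Our new ingredients are the hard instances, their analysis in Lemma 2, and the coverage bound in Lemma 3.

## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The $j$-th coordinate of $x$ is $x(j)$, and $e_j$ is the $j$-th basis vector. Throughout, $K\ge2$, $2\le M\le T$ and $2\le s_0\le\min\{d,T\}$.

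### 2.1 Sparse Contextual Bandits in Batches

In round $t\in[T]$, the learner sees $X_t=(x_{t,a})_{a\in[K]}$, chooses $a_t$, and earns $r_t=x_{t,a_t}^\top\theta^\star+\xi_{t,a_t}$. The unknown parameter lies in
$$\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le1,\ \|\theta\|_0\le s_0\}.$$
The arrays $(x_{t,a},\xi_{t,a})_{a\in[K]}$ are iid over $t$. Given $X_t$, each $\xi_{t,a}$ is centered and 1-sub-Gaussian. This includes the context-independent noise of Ren and Zhou.

An algorithm uses a grid $0=t_0\le t_1\le\dots\le t_M=T$, choosing $t_m$ at the end of round $t_{m-1}$. Rewards are revealed at the end of each batch. An action may depend on all contexts seen so far, on earlier batches' rewards, and on a random seed. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_a x_{t,a}^\top\theta^\star-x_{t,a_t}^\top\theta^\star\Big).$$

### 2.2 Assumptions

**Assumption 1 (Sub-Gaussianity).** $\mathbb E\exp(v^\top x_{t,a})\le\exp(\|v\|^2/2)$ for all $a$ and all $v\in\mathbb R^d$.

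**Assumption 2 (Anti-concentration).** There are $\beta\in(0,1]$ and $\zeta\ge1$ such that, for all $a$, unit $v$, $z\in\mathbb R$ and $\epsilon>0$,
$$\mathbb P(|v^\top x_{t,a}-z|\le\epsilon)\le\zeta\epsilon^\beta .$$

In the *correlated setting* nothing more is assumed. In the *independent setting*, $x_{t,1},\dots,x_{t,K}$ are also independent.

**Remark 1.** Condition 2 in Lemma 1 of Ren and Zhou reads $\mathbb E\exp(-\delta(v^\top x_{t,a})^2)\le c\delta^{-\alpha}$. Up to constants, this is the case $z=0$ of Assumption 2 with $\beta=2\alpha$. One direction is Markov's inequality at $\delta=\epsilon^{-2}$, and the other is integration. Our upper bound for the correlated setting uses only $z=0$, so our characterization also applies to their condition as stated.

### 2.3 The Rate and a Reference Grid

Let $\psi=K^{1/(2+\beta)}$ in the correlated setting and $\psi=K^{1/(2+2\beta)}$ in the independent setting. Define
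$$\kappa=\min\Big\{\psi,\Big(\frac T{s_0}\Big)^{1/6}\Big\},\qquad \Lambda=\Big(\frac{T}{s_0\kappa^6}\Big)^{\frac1{2(2^M-1)}}\ge1,\qquad R^\star=\kappa\Lambda\sqrt{Ts_0}.$$
Set $T_0=0$, $T_1=R^\star$, and $T_m=T\Lambda^{2-2^{M-m+1}}$ for $2\le m\le M$. For $m\in[M]$ let $\Delta_m=R^\star/T_m$.

Since $R^\star=T\Lambda^{2-2^M}/\kappa^2$, substitution gives $T_M=T$, $T_m\ge\Lambda^2T_{m-1}$, and
$$\Delta_1=1,\qquad \Delta_2^2=\frac{s_0}{T_1},\qquad \Delta_m^2=\frac{\kappa^2s_0}{T_{m-1}}\quad(m\ge3).\tag{1}$$
In particular, $\Delta_m$ is nonincreasing in $m$.

## 3 Fundamental Limits: Lower Bounds on the Regret

Let $\nu=1$ in the correlated setting and $\nu=K$ in the independent setting. Put $\ell=\log(\nu T)$.

**Theorem 1.** There are numerical constants $c,C>0$ with the following property. Let $\zeta\ge36$ and $d\ge C\nu s_0^2\kappa^4\ell$. In each setting there is a context law satisfying Assumptions 1 and 2 such that every $M$-batch algorithm, even one that knows this law, obeys the following.

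(a) In the correlated setting, $\sup\mathbb E R_T\ge cR^\star/\ell^2$.

(b) In the independent setting, $\sup\mathbb E R_T\ge c\,\kappa\sqrt{Ts_0}/\ell$. Here the arms are iid.

The suprema are over $\theta^\star\in\Theta$ and the noise law. If $s_0^3\le T$, both bounds hold with the noise fixed to be iid $\mathcal N(0,1)$.

**Remark 2.** Since $s_0\kappa^2\le T$, the dimension requirement is polynomial in $\nu T$. Some such requirement is needed, because $\tilde O(\sqrt{dT})$ regret is attainable online without using sparsity.

**Proof outline.** About $\kappa^2$ arms per round are nearly optimal. Each carries its own block of coordinates at full strength and the other blocks faintly. One unknown block contains a sparse signal. The remaining arms are informative but costly, and random relabeling lets them supply the anti-concentration of every marginal. We show that, up to logarithms, finding the right block is as hard as estimating the signal inside it. The learner must therefore pay the estimation cost in all $\kappa^2$ blocks.

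### 3.1 Construction of the Instances

Let
$$s=s_0-1,\qquad G=\max\{2,\lfloor\kappa^2\rfloor\},\qquad q=\lceil C_0\nu s_0\kappa^2\ell\rceil,$$
where $C_0$ is a large numerical constant. Then $\kappa^2/2\le G\le\min\{2\kappa^2,K\}$. Among coordinates $2,\dots,d$, reserve $G$ disjoint *blocks*, each made of $s$ *groups* of $q$ coordinates.

In each round, arm $a$ receives a *type* in $\{0,\dots,G\}$, a variable $V_{t,a}\sim\mathsf{Unif}[0,1]$ and a vector $Z_{t,a}\sim\mathcal N(0,I_d)$. These three families are independent of one another.

- **Correlated instance.** Let $\sigma=1/(4\kappa)$. Types $1,\dots,G$ go to $G$ distinct uniformly random arms, and the other arms have type 0. All arms share one $V_t$ and one $Z_t$. The first coordinate is $V_t/4$ for type 0 and $V_t/4+1/2$ otherwise.
- **Independent instance.** Let $\sigma=1/(4\kappa^2)$. The arms are iid, and each nonzero type has probability $1/K$. The first coordinate is $V_{t,a}/4$ for type 0 and $1-\sigma V_{t,a}$ otherwise.

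In both instances, we center the first coordinate by subtracting its mean, which is the same for all arms. For $j\ge2$, set
$$x_{t,a}(j)=\begin{cases}Z_{t,a}(j)&\text{if $a$ has type 0, or $j$ lies in the block indexed by the type of $a$},\\ \sigma Z_{t,a}(j)&\text{otherwise.}\end{cases}$$
Each round thus has $\nu$ distinct vectors $Z_{t,a}$.

Fix a signal size $\Delta\le1/2$. Let $\theta_1=1/2$ in the correlated instance. In the independent instance let $\theta_1=\Delta/\sigma$; our choice of $\Delta$ will make this at most $1/2$.

Under the *null* $\mathbb P_0$, we have $\theta^\star=\theta_1e_1$ and $\mathcal N(0,1)$ noise.

Under the *alternative* $\mathbb P$ with block $J\in[G]$, we have $\theta^\star=\theta_1e_1+\vartheta$ with $\vartheta$ random. In each group $i$ of block $J$, independently choose a uniform signed coordinate $H_i$ out of the $2q$ possibilities. Give $\vartheta$ the corresponding entry $\pm\Delta/\sqrt s$, and set its other entries to zero. Then $\theta^\star\in\Theta$, and
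$$y_t:=r_t-\theta_1x_{t,a_t}(1)=w_t\,Z_{t,a_t}^\top\vartheta+\xi_{t,a_t},$$
where $w_t=1$ if $a_t$ has type $0$ or $J$, and $w_t=\sigma$ otherwise. The noise is either *matched*, $\mathcal N(0,1-w_t^2\Delta^2)$, or *standard*, $\mathcal N(0,1)$. Standard noise is used for the last assertion of Theorem 1.

**Lemma 1.** Both instances satisfy Assumptions 1 and 2 with $\zeta=36$. Moreover, with $\bar b=\mathbb E\max_a\theta_1x_{t,a}(1)$, every value of $\vartheta$ satisfies
$$\mathbb E\big[\max_a x_{t,a}^\top\theta^\star\,\big|\,\vartheta\big]\ge\bar b+\Delta/50 .$$

The proof is in Appendix A.

### 3.2 Regret While the Signal Stays Hidden

Let $\mathcal F_n$ be generated by the seed and by the types, $V$'s, $Z$'s and $y$'s of rounds $1,\dots,n$. Call $N_n=\sum_{t\le n}w_t^2$ the *exposure* of block $J$.

**Lemma 2.** There is a numerical $c_0>0$ for which the following holds. Let $0\le n<t\le T$ and $p\ge(6\ell)^{-1/2}$, and suppose
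$$N\Delta^2\le c_0s_0/\ell^2,\qquad n\Delta^2\le s_0\kappa^2 .$$
For standard noise, suppose also that $s_0\Delta^2\le1$ or $n=0$. Let $A\in\mathcal F_n$ satisfy $A\subset\{N_n\le N\}$ and $\mathbb P_0(A)\ge p$. If, on $A$, the action $a_t$ uses no reward from after round $n$, then the expected regret of round $t$ under $\mathbb P$ is at least $p\Delta/200$.

*Proof.* Define $\tilde{\mathbb P}$ like $\mathbb P$, but replace $w_\tau$ by $\tilde w_\tau=w_\tau\mathbf 1\{N_\tau\le N\}$ in both the mean and the variance of $y_\tau$. Then $\sum_\tau\tilde w_\tau^2\le N$ always. The two joint laws of $\vartheta$ and the first $n$ rounds agree on $\{N_n\le N\}$.

*Step 1: the posterior stays diffuse.* Fix $\tau\le n$. Let $\vartheta'$ be a fresh draw from the $\tilde{\mathbb P}$-posterior given $\mathcal F_\tau$. We claim that, for either noise,
$$\tilde{\mathbb E}|\vartheta^\top\vartheta'|\le8\Delta^2/q.\tag{2}$$
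Let $\Pi$ be the posterior of $H_i$. The probability that $\vartheta$ and $\vartheta'$ use the same coordinate of group $i$ is at most $2\tilde{\mathbb E}\sum_h\Pi(h)^2$. It therefore suffices to show $\tilde{\mathbb E}\sum_h\Pi(h)^2\le4/q$. By Jensen's inequality, we may let $\Pi$ also condition on $(H_{i'})_{i'\ne i}$.

With probability at least $1-1/q$, every entry of every $Z$ in group $i$ has square at most $2\log(2\nu Tq^2)$. Condition on such contexts, on the types, on the seed and on $(H_{i'})_{i'\ne i}$.

Let $\mathbb P^\circ$ be the law obtained by deleting group $i$'s contribution to the means and keeping the variances. Let $\mathcal L_h$ be the likelihood ratio of $H_i=h$ against $\mathbb P^\circ$. Then
$$\mathcal L_h=\exp\Big(\sum_{u\le\tau}\big(\delta_u g_u-\delta_u^2/2\big)\Big),$$
where the $g_u$ are iid $\mathcal N(0,1)$ under $\mathbb P^\circ$ and the standardized shifts $\delta_u$ are predictable. Put $k=\log(2q)$. All noise variances exceed $1/2$, and $\log q=O(\ell)$. Hence, for small $c_0$,
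$$\sum_u\delta_u^2\le\frac{4N\Delta^2\log(2\nu Tq^2)}{s}\le\frac1k .$$
The exponential martingale with shifts $k\delta_u$ then gives $\mathbb E^\circ\mathcal L_h^k\le e^{(k-1)/2}$. Consequently
$$\tilde{\mathbb E}\sum_h\Pi(h)^2=\tilde{\mathbb E}\,\Pi(H_i)=\frac1{2q}\mathbb E^\circ\sum_h\mathcal L_h\Pi(h)\le\frac1{2q}\Big(\sum_h\mathbb E^\circ\mathcal L_h^k\Big)^{1/k}\le\frac{e^{3/2}}{2q}.$$
Adding the excluded probability $1/q$ proves (2).

*Step 2: the block is not detected.* First take matched noise. Given $\mathcal F_{\tau-1}$, let $P_{w,Z}$ be the posterior mixture of the laws $\mathcal N(wZ^\top\vartheta,1-w^2\Delta^2)$. The predictive law of $y_\tau$ is either $\mathcal N(0,1)$ or one of the $2\nu$ laws $P_{w,Z_{\tau,a}}$ with $w\in\{\sigma,1\}$. Whichever arm is chosen, its KL divergence from $\mathcal N(0,1)$ is at most the sum of these $2\nu$ chi-square divergences.

For fixed $w$ and $\vartheta$, the pair $(Z,y)$ is centered Gaussian with covariance $I+\Gamma_\vartheta$, where
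$$\Gamma_\vartheta=\begin{pmatrix}0&w\vartheta\\ w\vartheta^\top&0\end{pmatrix}.$$
Write $\phi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density. Since $\|\Gamma_\vartheta\|\le1/2$, Gaussian integration gives
$$\int\frac{\phi_{I+\Gamma_\vartheta}\,\phi_{I+\Gamma_{\vartheta'}}}{\phi_I}=\det(I-\Gamma_\vartheta\Gamma_{\vartheta'})^{-1/2}=\frac1{1-w^2\vartheta^\top\vartheta'}\le1+\frac43|\vartheta^\top\vartheta'|.$$
Each $Z_{\tau,a}$ is independent of $\mathcal F_{\tau-1}$. So, by (2), each chi-square divergence has mean at most $11\Delta^2/q$. By the chain rule, on $\mathcal F_n$,
$$D_{\rm KL}(\tilde{\mathbb P}\,\|\,\mathbb P_0)\le\frac{22\nu n\Delta^2}{q}\le\frac{132p^2}{C_0}.$$

The KL divergence from the matched version of $\tilde{\mathbb P}$ to the standard version is at most $\tilde{\mathbb E}\sum_{\tau\le n}\tilde w_\tau^4\Delta^4$. This vanishes if $n=0$, and is at most $N\Delta^4\le c_0/\ell^2\le9c_0p^2$ if $s_0\Delta^2\le1$. For large $C_0$ and small $c_0$, Pinsker's inequality and the triangle inequality now give, for either noise,
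$$\mathbb P(A)=\tilde{\mathbb P}(A)\ge p/2 .$$

*Step 3: regret.* Let $\mu=\mathbb E[\vartheta\mid\mathcal F_n]$. On $A$ this equals the $\tilde{\mathbb P}$-posterior mean, so (2) gives $\mathbb E[\mathbf 1_A\|\mu\|]\le\Delta\sqrt{8/q}$.

On $A$, the action $a_t$ is determined by $\mathcal F_n$ and by later contexts, which are independent of $(\vartheta,\mathcal F_n)$. Hence
$$\mathbb E[\mathbf 1_Ax_{t,a_t}^\top\theta^\star]\le\mathbb P(A)\bar b+\mathbb E\big[\mathbf 1_A\max_a|Z_{t,a}^\top\mu|\big]\le\mathbb P(A)\bar b+\Delta\sqrt{8\nu/q}.$$
By Lemma 1, the best arm earns at least $\mathbb P(A)(\bar b+\Delta/50)$ on $A$. The difference is at least $p\Delta/100-p\Delta\sqrt{48/C_0}\ge p\Delta/200$. Regret off $A$ is nonnegative. ∎

It remains to find a block with small exposure. Let $N^{(0)}$ count all plays of type 0. We have
$$w_t^2\le\sigma^2+\mathbf 1\{a_t\text{ has type }J\}+\mathbf 1\{a_t\text{ has type }0\}.$$
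The null does not depend on $J$. Averaging over $J$ shows that for each $n$ some block satisfies
$$\mathbb E_0N_n\le\min\{n,\ 3n/\kappa^2+\mathbb E_0N^{(0)}\}.\tag{3}$$

### 3.3 Lower Bound for Fully Online Learning

This argument covers both instances. Take $\Delta=c_1\kappa\sqrt{s_0/T}/\ell$ for a small numerical $c_1$. Since $\kappa^6\le T/s_0$, we have $\kappa^2\Delta\le1/8$. Thus $4\kappa^2\Delta\le\theta_1\le1/2$.

We may assume that the null regret is at most $T\Delta$, since otherwise we are done. Under the null, a play of type 0 costs at least $\theta_1/2\ge2\kappa^2\Delta$ whenever a nonzero type is present. No nonzero type is present with probability at most $e^{-G}\le2/\kappa^2$. Therefore $\mathbb E_0N^{(0)}\le3T/\kappa^2$, and (3) gives a block with $\mathbb E_0N_T\le6T/\kappa^2$.

For each $t$, apply Lemma 2 with
$$n=t-1,\qquad N=12T/\kappa^2,\qquad A=\{N_{t-1}\le N\},\qquad p=1/2 .$$
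Markov's inequality gives $\mathbb P_0(A)\ge p$, and the two displayed conditions of the lemma hold for small $c_1$. If $s_0^3\le T$, then also $s_0\Delta^2\le s_0\sqrt{s_0/T}\le1$.

The regret under the alternative is therefore at least $T\Delta/400$. This proves (b), and it proves (a) when $\Lambda\le2$.

### 3.4 Lower Bound When Batches Are Scarce

Take the correlated instance and suppose $\Lambda>2$. Then $M^2\le2(2^M-1)<\log_2T\le1.5\ell$. We may assume that the null regret is at most $R^\star/4$, so that $\mathbb E_0N^{(0)}\le R^\star$.

Since $t_M=T$, the events
$$B_m=\{t_j\le T_j/2\text{ for all }j<m,\ \ t_m>T_m/2\},\qquad m\in[M],$$
partition the sample space. Choose $m$ with $\mathbb P_0(B_m)\ge1/M$, and put $n=\lfloor T_{m-1}/2\rfloor$. Then $B_m\in\mathcal F_n$.

By (1) and (3), some block has $\mathbb E_0N_n\le4s_0/\Delta_m^2$. For $m\le2$ this follows from $N_n\le n$. For $m\ge3$ it follows from $n/\kappa^2\le s_0/\Delta_m^2$ and $R^\star=s_0/\Delta_2^2\le s_0/\Delta_m^2$. Now set
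$$N=\frac{8Ms_0}{\Delta_m^2},\qquad A=B_m\cap\{N_n\le N\},\qquad p=\frac1{2M},\qquad\Delta=\frac{c_1\Delta_m}{\ell\sqrt M}.$$
Markov's inequality gives $\mathbb P_0(A)\ge p\ge(6\ell)^{-1/2}$. By (1), the two displayed conditions of Lemma 2 hold for small $c_1$. For standard noise with $s_0^3\le T$, either $m=1$ and $n=0$, or $s_0\Delta^2\le s_0^2/R^\star\le1$.

On $A$, every round with $n<t\le\lfloor T_m/2\rfloor+1$ lies in batch $m$, so Lemma 2 applies to it. There are at least $(T_m-T_{m-1})/2\ge3T_m/8$ such rounds. The regret is therefore at least
$$\frac{3T_m}{8}\cdot\frac{\Delta}{400M}=\frac{3c_1R^\star}{3200\,\ell M^{3/2}}\ge\frac{cR^\star}{\ell^2}.$$
This completes the proof of Theorem 1. ∎

## 4 Achievable Guarantees: A Matching Upper Bound

Let $L=\log(dKT)$. In this section, constants $C$ may depend on $(\beta,\zeta)$.

A *policy* $\pi$ maps the contexts of a round to a distribution on arms. Write $x_\pi$ for the context it selects in a fresh round, and define
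$$\|v\|_\pi^2=\mathbb E(x_\pi^\top v)^2,\qquad \mathrm{Reg}_\theta(\pi)=\mathbb E\big[\max_ax_a^\top\theta-x_\pi^\top\theta\big].$$
Assumption 1 gives $\mathbb E\exp((x_a^\top v)^2/4)\le\sqrt2$ for unit $v$. Hence, for unit $v$,
$$\mathbb E\exp\Big(\tfrac14\max_a(x_a^\top v)^2\Big)\le\sqrt2K,\qquad\mathbb E\max_a(x_a^\top v)^2\le4L.\tag{4}$$

### 4.1 Stratified Batch Learning

If few arms look nearly optimal, we can afford to sample each of them. If many do, they make up a noticeable share of the marginal laws and must inherit some anti-concentration. The following rule benefits from whichever case holds.

Fix an estimate $\hat\theta\in\Theta$, a tolerance $\epsilon\ge1/T$, and the contexts of $n\le T$ fresh rounds. Put $\eta=C_1s_0L^2/n$ for a large numerical $C_1$.

The *gap* of arm $a$ is $\max_{a'}x_{a'}^\top\hat\theta-x_a^\top\hat\theta$. An arm has *level* 0 if its gap is at most $\epsilon$. It has level $i$, for $1\le i\le\lceil2\log_2T\rceil$, if its gap lies in $(2^{i-1}\epsilon,2^i\epsilon]$.

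A *cell* is a pair $c=(i,j)$ of a level and an integer $0\le j\le\log_2K$. Let $S_c$ be the set of arms of level $i$ if their number lies in $[2^j,2^{j+1})$, and let $S_c=\emptyset$ otherwise. Let $p_c=\mathbb P(S_c\ne\emptyset)$, and let $\hat p_c$ be its empirical version on the $n$ rounds. Add one extra cell $*$ with $S_*=[K]$. There are $D=O(L^2)$ cells in all. Their weights are
$$\omega_c=\min\Big\{1,\frac{2^{-i}}{\hat p_c+\eta}\Big\},\qquad\omega_*=\min\Big\{1,\frac{\epsilon}{4\sqrt L\|\hat\theta\|}\Big\},$$
with $\omega_*=1$ if $\hat\theta=0$.

The *stratified policy* draws a cell $c$ uniformly. With probability $\omega_c$ it plays a uniform arm of $S_c$, provided that set is nonempty. In all other cases it plays greedily for $\hat\theta$.

**Algorithm 1 (Stratified Batch Learning).** Set $\hat\theta_0=0$, $n_m=\lceil T_m\rceil$ and $\epsilon_m=C_2L^5\Delta_m$, for a large $C_2=C_2(\beta,\zeta)$. Batch $m$ has $2n_m$ rounds, and the algorithm stops at round $T$.

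1. For the first $n_m$ rounds, play greedily for $\hat\theta_{m-1}$.
2. Build the stratified policy $\pi_m$ from $\hat\theta_{m-1}$, $\epsilon_m$ and the contexts of those rounds. Play it for the next $n_m$ rounds.
3. When the rewards arrive, let $\hat\theta_m$ be a least-squares fit over $\Theta$ to the rounds of step 2.

Since $n_M=T$, at most $M$ batches are used. If $M$ exceeds $M_0=2+\lceil\log_2\log_2T\rceil$, we run the algorithm with $M_0$ in place of $M$. Then $\Lambda\le2$, so $R^\star$ changes by at most a factor 2.

**Theorem 2.** Under Assumptions 1 and 2, in either setting, Algorithm 1 satisfies
$$\sup_{\theta^\star\in\Theta}\mathbb E R_T\le C\log^6(dKT)\,R^\star .$$

**Corollary 1.** Let $d$ and $\zeta$ be as in Theorem 1. In the correlated setting, the minimax regret is $\tilde\Theta(R^\star)$ for every $M\ge2$. In both settings, the fully online minimax regret is
$$\tilde\Theta\big(\min\{\psi\sqrt{Ts_0},\ s_0^{1/3}T^{2/3}\}\big),$$
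and $M_0$ batches suffice to attain it.

### 4.2 Regret Analysis

We first show that prediction error under the stratified policy controls prediction error under every other policy. We then bound the former and conclude by induction over batches.

#### 4.2.1 Establishing coverage

**Lemma 3.** Suppose $|\hat p_c-p_c|\le p_c/2+\eta$ for all cells. Then the stratified policy $\pi$ has $\mathrm{Reg}_{\hat\theta}(\pi)\le2\epsilon$. Moreover, for every policy $\pi'$ and every $v\in\mathbb R^d$,
$$\mathbb E|x_{\pi'}^\top v|\le CL^4\,\psi\sqrt W\,\big(\|v\|_\pi+\sqrt\eta\,\|v\|\big),\qquad W:=1+\frac{2\,\mathrm{Reg}_{\hat\theta}(\pi')}{\epsilon}.$$
If $\hat\theta=0$, the factor $\psi$ can be omitted.

*Proof.* We have $p_c\le2(\hat p_c+\eta)$. So, given that cell $c=(i,j)$ is drawn, the expected gap is at most $\omega_cp_c2^i\epsilon\le2\epsilon$. Given that $*$ is drawn, it is at most $4\omega_*\sqrt L\|\hat\theta\|\le\epsilon$, by (4). This proves the first claim.

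*Information in a cell.* Define
$$u_c=\mathbb E|S_c|,\qquad U_c=\mathbb E\Big[\frac1{|S_c|}\sum_{a\in S_c}(x_a^\top v)^2\Big],$$
where an empty average is zero. By construction, $\omega_cU_c\le D\|v\|_\pi^2$.

Let $c=(i,j)$ have $p_c>0$, so that $2^jp_c\le u_c\le2^{j+1}p_c$. Conditionally on $S_c\neq\emptyset$, a uniform arm of $S_c$ satisfies $|x^\top v|\le\rho\|v\|$ with probability at most
$$\frac1{2^jp_c}\sum_a\mathbb P(|x_a^\top v|\le\rho\|v\|)\le\frac{2K\zeta\rho^\beta}{u_c}.$$
Choose $\rho$ to make the right side $1/2$. Then $U_c\ge p_c\rho^2\|v\|^2/2$. Assumption 2 likewise gives $U_*\ge(2\zeta)^{-2/\beta}\|v\|^2/2$. Hence
$$\omega_cp_c\|v\|^2\le CD\Big(\frac K{u_c}\Big)^{2/\beta}\|v\|_\pi^2,\qquad\omega_*\|v\|^2\le CD\|v\|_\pi^2.\tag{5}$$
If $\hat\theta=0$, then $\omega_*=1$, and (4) and (5) already prove the lemma. Assume from now on that $\hat\theta\ne0$.

*Error in a cell.* For $c=(i,j)$, let $f_c$ be the probability that $\pi'$ picks an arm of $S_c$. Let $E_c$ be the contribution of this event to $\mathbb E|x_{\pi'}^\top v|$. Markov's inequality gives $f_c\le\min\{p_c,W2^{-i}\}$. Cauchy–Schwarz and (4) give
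$$E_c^2\le f_c\,2^{j+1}U_c,\qquad E_c^2\le4Lf_c\|v\|^2.\tag{6}$$

Arms that have no level have gap above $T$. By (4), they contribute at most
$$\frac2T\,\mathbb E\big[\max_a|x_a^\top\hat\theta|\max_a|x_a^\top v|\big]\le\frac{8L\|v\|}{T}\le8\sqrt\eta\|v\| .$$
A cell with $p_c\le\eta$ contributes at most $2\sqrt{L\eta}\|v\|$, by (6).

In every remaining cell, $\hat p_c+\eta\le4p_c$, and hence $f_c\le4W\omega_cp_c$. We obtain
$$E_c^2\le CLDW\,\|v\|_\pi^2\,\min\Big\{u_c,\ \Big(\frac K{u_c}\Big)^{2/\beta},\ \frac1{2^i\omega_*}\Big\}.\tag{7}$$
The first entry comes from the first bound in (6). The other two come from the second bound in (6) together with (5), using $f_c\le4W\omega_cp_c$ and $f_c\le W2^{-i}$ respectively.

*Correlated setting.* Whatever $u_c$ is, the smaller of the first two entries in (7) is at most $K^{2/(2+\beta)}=\psi^2$.

*Independent setting.* Put $h=2^i\epsilon/\|\hat\theta\|$ and $m_a=\max_{a'\ne a}x_{a'}^\top\hat\theta$. All but at most one of the arms of level $i$ satisfy $x_a^\top\hat\theta\in[m_a-2^i\epsilon,m_a]$. Since $m_a$ is independent of $x_a$, Assumption 2 gives
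$$u_c\le1+K\zeta h^\beta .$$
If $h\le K^{-1/(1+\beta)}$, then $u_c\le2\zeta\psi^2$. Otherwise $1/(2^i\omega_*)\le\max\{1,4\sqrt L/h\}\le4\sqrt L\psi^2$.

In both settings, $E_c\le CL^2\psi\sqrt W\|v\|_\pi$. Summing over the $O(L^2)$ cells finishes the proof. ∎

#### 4.2.2 Bounding the least-squares error

**Lemma 4.** Let $Q_1,\dots,Q_n$, with $n\le T$, be iid positive semidefinite quadratic forms satisfying $Q_t(v)\le\max_a(x_{t,a}^\top v)^2$. With probability at least $1-2/T$, every $2s_0$-sparse $v$ satisfies
$$\Big|\frac1n\sum_tQ_t(v)-\mathbb EQ_1(v)\Big|\le\frac12\mathbb EQ_1(v)+\eta\|v\|^2 .$$
Also, for each cell, $|\hat p_c-p_c|\le p_c/2+\eta$ with probability at least $1-1/T$.

The proof is in Appendix B.

Consider a batch $m$ that ends before round $T$. Let $\mathbf X$ and $\xi$ be the design and noise in its second half. The error $v=\hat\theta_m-\theta^\star$ is $2s_0$-sparse with $\|v\|\le2$, and least squares gives $\|\mathbf Xv\|^2\le2\xi^\top\mathbf Xv$. So $\|\mathbf Xv\|$ is at most twice the largest norm of a projection of $\xi$ onto the span of at most $2s_0$ columns.

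Given the contexts and actions of the batch, $\xi$ has independent centered 1-sub-Gaussian entries. Take a union bound over supports and over $1/2$-nets of size at most $5^{2s_0}$. This gives $\|\mathbf Xv\|^2\le Cs_0L$ with probability at least $1-1/T$. Lemma 4, applied conditionally on $\pi_m$, then yields $\|v\|_{\pi_m}^2\le C\eta$.

For $m=1$, we have $\hat\theta_0=0$, and (1) gives $\sqrt{s_0/n_1}\le\Delta_2$. For $m\ge2$, the batch can end before $T$ only if $\Lambda>1$. Then $\kappa=\psi$, and (1) gives $\psi\sqrt{s_0/n_m}\le\Delta_{m+1}$. In either case, for large $C_2$, Lemma 3 shows that every policy $\pi'$ satisfies
$$\mathbb E|x_{\pi'}^\top(\hat\theta_m-\theta^\star)|\le\frac{\epsilon_{m+1}}8\sqrt{1+\frac{2\,\mathrm{Reg}_{\hat\theta_{m-1}}(\pi')}{\epsilon_m}}.\tag{8}$$
The events used for one batch fail with probability at most $(D+3)/T$.

#### 4.2.3 Summing the regret

Write $\mathrm{Reg}=\mathrm{Reg}_{\theta^\star}$. We claim that, as long as none of these events has failed, every $\pi'$ satisfies
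$$\mathbb E|x_{\pi'}^\top(\hat\theta_{m-1}-\theta^\star)|\le\epsilon_m+\tfrac14\mathrm{Reg}(\pi').\tag{9}$$
For $m=1$ this follows from (4). Suppose it holds for $m$. Applying (9) to $\pi'$ and to the optimal policy gives
$$\mathrm{Reg}(\pi')\le\tfrac43\big(\mathrm{Reg}_{\hat\theta_{m-1}}(\pi')+2\epsilon_m\big).\tag{10}$$
Applying it to $\pi'$ and to the greedy policy $\hat\pi$ for $\hat\theta_{m-1}$ gives
$$\mathrm{Reg}_{\hat\theta_{m-1}}(\pi')\le\tfrac54\mathrm{Reg}(\pi')-\tfrac34\mathrm{Reg}(\hat\pi)+2\epsilon_m\le\tfrac54\mathrm{Reg}(\pi')+2\epsilon_m .$$
Insert this into (8), and use $\sqrt W\le(1+W)/2$ and $\epsilon_{m+1}\le\epsilon_m$. The right side of (8) is then at most $\frac38\epsilon_{m+1}+\frac5{32}\mathrm{Reg}(\pi')$. This proves (9) for $m+1$.

By (10) and Lemma 3, both policies used in batch $m$ have regret at most $6\epsilon_m$ per round. After a failure, a round costs at most $4\sqrt L$ in expectation. Therefore
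$$\mathbb ER_T\le\sum_{m=1}^M12n_m\epsilon_m+4\sqrt L\,M(D+3)\le CML^5R^\star .$$
The algorithm runs with $M\le M_0=O(L)$, and Theorem 2 follows. ∎

### 4.3 The Greedy Algorithm Pays $K^2$

LBGL uses the grid $t_1=b\sqrt{s_0}$, $t_m=b\sqrt{t_{m-1}}$, with $b$ chosen so that $t_M=T$. It plays arm 1 in the first batch and afterwards acts greedily on a Lasso estimate. Each batch is cut into $M$ equal parts, and the $m$-th estimate uses the $m$-th parts of the first $m$ batches. With $n$ such rounds, its penalty is $\lambda_m=10\sqrt{2\log K\log(dT^2)/n}$.

**Proposition 1.** Fix $M\ge3$ and $s_0=2$. Let $2\le d\le T^{O(1)}$ and $2\le K\le(t_{M-1}/t_1)^{1/4}$. For large $T$, there is an instance with $\mathcal N(0,I_d)$ marginals and $\mathcal N(0,1)$ noise on which LBGL has expected regret
$$\Omega\Big(K^2\sqrt T\,T^{\frac1{2(2^M-1)}}\Big).$$

The proof is in Appendix C. The example also shows that the $K$-free diversity constants in Lemma 1(1) of Ren and Zhou need a restriction on the joint law, such as independence across arms.

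## 5 Discussion

Marginal smoothness reduces the cost of many arms from $K^{1/2}$ to $K^{1/3}$, and independence reduces it further to $K^{1/4}$. Three questions remain open.

**Computation.** Apart from counting, Algorithm 1 needs only one sparse least-squares fit per batch. That fit is not a polynomial-time step, and we do not know whether the same exponents can be reached efficiently.

**Independent arms with few batches.** Our lower bound in the independent setting does not depend on $M$. The exact rate for a fixed $M\ge3$ is not determined here.

**Context-independent noise with large sparsity.** If the noise cannot depend on the contexts, our lower bounds require $s_0^3\le T$. For larger $s_0$, reward variances can reveal the signal block, and a faster rate may be possible.

## A Proof of Lemma 1

*Assumption 1.* Given the type and the first coordinate, the other coordinates are independent centered Gaussians with variance at most 1. The first coordinate is centered and lies in an interval of length 1. Hoeffding's lemma gives the claim.

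*Assumption 2.* For unit $v$, either $v(1)^2\ge1/2$ or $\sum_{j\ge2}v(j)^2\ge1/2$. Given the type, $v^\top x_{t,a}$ is a sum of independent uniform and Gaussian variables. Its density is therefore at most $4\sqrt2$ for type 0 and at most $\sqrt2/\sigma$ otherwise. A nonzero type has probability $G/K$. Using $\min\{1,u\}\le u^\beta$,
$$\mathbb P(|v^\top x_{t,a}-z|\le\epsilon)\le\Big(1+\frac GK(4\sigma)^{-\beta}\Big)(12\epsilon)^\beta .$$
Now $G(4\sigma)^{-\beta}$ is at most $2\kappa^{2+\beta}$ in the correlated instance and at most $2\kappa^{2+2\beta}$ in the independent one. In each case this is at most $2K$, so the probability is at most $36\epsilon^\beta$.

*Value of the signal.* In the correlated instance, all arms of nonzero type attain the largest first coordinate. The better of type $J$ and another nonzero type gains
$$\mathbb E\max\{Z_t^\top\vartheta,\sigma Z_t^\top\vartheta\}=\frac{(1-\sigma)\Delta}{\sqrt{2\pi}}\ge\frac\Delta{50}.$$

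In the independent instance, condition on the types and first coordinates, and let arm $a$ have the largest first coordinate. Always playing $a$ earns $\bar b$ in expectation. With probability at least $1-2/e>1/4$, both type $J$ and another nonzero type are present. In that case there is an arm $a'\ne a$ such that both have nonzero type and at least one has type $J$.

The difference $(x_{t,a'}-x_{t,a})^\top\theta^\star$ is then Gaussian, with mean at least $-\theta_1\sigma=-\Delta$ and standard deviation at least $\Delta$. Its positive part has mean at least $\Delta\,\mathbb E(g-1)_+>0.08\Delta$, where $g\sim\mathcal N(0,1)$. The total gain exceeds $\Delta/50$. ∎

## B Proof of Lemma 4

Let $Y\ge0$ satisfy $\mathbb Ee^{Y/4}\le\sqrt2K$. By (4), this covers $Y=Q_1(v)$ for unit $v$. It also covers $Y=\mathbf 1\{S_c\ne\emptyset\}$.

Take $\tau=C'L$ for a large numerical $C'$, and let $\lambda=1/(4\tau)$. Splitting at $Y=\tau$ gives
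$$\mathbb E[Y^2e^{\lambda Y}]\le2\tau\,\mathbb EY+1/T .$$
Since $e^{\pm\lambda Y}\le1\pm\lambda Y+\lambda^2Y^2e^{\lambda Y}/2$, it follows that
$$\log\mathbb Ee^{\pm\lambda(Y-\mathbb EY)}\le\lambda\,(\mathbb EY/4+\lambda/T).$$
By Chernoff's bound, the average of $n$ copies is within $\mathbb EY/4+\eta/2$ of $\mathbb EY$, except with probability $2e^{-n\lambda\eta/4}$. For large $C_1$, this proves the statement about $\hat p_c$.

The $2s_0$-sparse unit vectors have a net of radius $(dKT)^{-3}/8$ and size $e^{O(s_0L)}$. For large $C_1$, the bound holds on the whole net with probability at least $1-1/T$.

Finally, $\mathbb E\sum_a\|x_{t,a}\|^2\le dK$. By Markov's inequality, the empirical and population forms both have operator norm at most $dKT$ with probability at least $1-1/T$. Passing from a vector to its net point then changes each form by at most $1/(4T^2)$. The remaining $\eta/2$ absorbs these changes. ∎

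## C Proof of Proposition 1

Let the coordinates $x_{t,a}(j)$, $j\ge2$, be iid $\mathcal N(0,1)$. Let $a_t^\circ$ minimize $|x_{t,a}(2)|$, so that $\mathbb Ex_{t,a_t^\circ}(2)^2=O(K^{-2})$. With $V_t\sim\mathsf{Unif}[0,1]$ independent and $\Phi$ the Gaussian distribution function, set
$$x_{t,a_t^\circ}(1)=\Phi^{-1}(V_t),\qquad x_{t,a}(1)=\Phi^{-1}\big((V_t-\delta)\bmod1\big)\quad(a\ne a_t^\circ).$$
Every marginal is $\mathcal N(0,I_d)$. Choose $\delta>0$ so small that, with probability $1-o(1)$, arm $a_t^\circ$ leads in the first coordinate by an amount in $(0,1/T]$ in every round. Take
$$\theta^\star=e_1/2+\Delta e_2,\qquad\Delta=K^2/\sqrt{t_{M-1}}\le t_1^{-1/2}.$$

Consider the *reference run* that plays arm 1 in the first batch and $a_t^\circ$ afterwards. Fix $m<M$. Let $\mathbf X_j\in\mathbb R^n$ be the columns of its $m$-th Lasso design, where $n\asymp t_m$. The columns other than $\mathbf X_2$ are independent standard Gaussian vectors, independent of $\mathbf X_2$. Moreover, $\mathbb E\|\mathbf X_2\|^2\le n$ and
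$$\Delta\,\mathbb E\|\mathbf X_2\|^2\le\Delta\big(t_1+O(t_m/K^2)\big)=O(\sqrt n).$$

Let $\gamma e_1$ minimize the Lasso objective along the first axis. Since $\lambda_m\to0$, we have $\gamma=1/2+o_P(1)$. The residual is $\varrho=(1/2-\gamma)\mathbf X_1+\Delta\mathbf X_2+\xi$. It satisfies $\mathbf X_2^\top\varrho=O_P(\sqrt n)$, and $\|\varrho\|\le2\sqrt n$ with probability $1-o(1)$.

The columns with $j\ge3$ are independent of $\varrho$. So $\max_{j\ge3}|\mathbf X_j^\top\varrho|\le2\sqrt{2n\log(dT^2)}$ with probability $1-o(1)$. Hence $|\mathbf X_j^\top\varrho|<n\lambda_m$ for all $j\ge2$ with probability $1-o(1)$. By the KKT conditions, $\gamma e_1$ is then the unique Lasso solution, and its greedy arm is $a_t^\circ$.

By induction on $m$, LBGL coincides with the reference run with probability $1-o(1)$. Each round after the first batch then costs at least
$$\Delta\big(\max_ax_{t,a}(2)-x_{t,a_t^\circ}(2)\big)-1/T .$$
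The bracketed terms are iid, with mean at least $1/\sqrt\pi$ and bounded variance. Since $t_1=o(T)$, the regret is $\Omega(T\Delta)$ with probability $1-o(1)$. Finally, $T\Delta=K^2b$ and $b\asymp\sqrt T\,T^{1/(2(2^M-1))}$. ∎
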